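# On edge privacy of graph representations without self-loops

Claude

*Autonomous unpublished manuscript*

## Abstract

The similarity-based edge reconstruction attack (SERA) provably recovers sparse random graphs from linear GNN representations, even when features are independent of the topology. This guarantee relies on the self-loops of the encoder. We ask what is leaked once they are removed. SERA then does no better than guessing, but the representations still determine a partial bipartite double cover of the graph. Whether this cover gives away the edges is governed by a series over unlabeled rooted trees, which depends on the depth, the neighbor sampling rate and the fraction of exposed nodes. If the series diverges, a polynomial-time attack recovers exactly the edges that the encoder used among exposed nodes, and decides any given pair with $n^{o(1)}$ queries. If it converges, no adaptive attack with $n^{1/2-\varepsilon}$ queries has a non-vanishing advantage on a given pair. For one layer without sampling, the transition occurs when the exposed fraction equals Otter's constant $0.3383\ldots$. For two or more layers without sampling, any positive fraction reveals the entire graph, up to the names of the unexposed nodes.

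## 1 Introduction

Node representations computed by a graph neural network (GNN) can disclose the edges of its input. The simplest attack, SERA, reports an edge whenever two representations are similar [2, 3]. Wu et al. [1] proved that it succeeds against linear GNNs on sparse random graphs with independent Gaussian features. They concluded that the attack depends on sparsity and does not need feature similarity.

Their encoder has one more ingredient: it aggregates over $A+I$. After one layer, the representations of adjacent nodes $u$ and $v$ are correlated because both contain the summands $X_u$ and $X_v$. With $A$ in place of $A+I$, they typically share no summand. On a locally tree-like graph, parity keeps them independent at every fixed depth. A change to the encoder that adds no noise therefore defeats SERA. *Does it protect the edges?*

We answer this question in terms of the depth $L$, the neighbor sampling rate $s$, and the fraction $\alpha$ of nodes whose representations are exposed.

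1. **What remains visible.** SERA fails at every feature dimension. However, two rounds of it, the second applied to sums formed by the adversary, recover a bipartite graph in which each node has two copies. The adversary is not told which copies belong together (Section 4).
2. **Exact reconstruction.** When an explicit series $Z(L,s,\alpha)$ diverges, the copies can be paired efficiently and without error. This reveals the edges (Section 5).
3. **Protection without noise.** When $Z$ converges, every attack needs $n^{1/2-o(1)}$ queries to gain a constant advantage on a given edge, even with an ideal similarity search and unlimited computation (Section 6).

For one layer the protected regime is exactly $\alpha s^2\le0.3383\ldots$. When all nodes are exposed it is exactly $1-(1-s)^L\le0.5816\ldots$.

## 2 Related works

### 2.1 Edge reconstruction from representations

The closest work is [1], from which we take the linear encoder, the Gaussian features and the notion of a victim subset. Recent work studies stronger reconstruction attacks [4] and recovery from spectral embeddings [5]. Formal defenses usually add noise to the aggregation [1, 6]. We know of no earlier threshold for edge privacy in the exposed fraction or in the rate of neighbor sampling [7].

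### 2.2 Recovering a graph from its neighborhoods

Deciding whether a family of sets is the family of neighborhoods of a graph is NP-complete. The link between this problem and involutions of a bipartite graph is classical [8, 9]. Reconstruction from the common-neighbors matrix has also been studied as a privacy attack [10]. Here the neighborhoods must first be extracted from representations, and they are seen only in part.

### 2.3 Random graph matching

Otter's constant [11] appears in the matching of two correlated random graphs. Mao, Wu, Xu and Yu [12] give a polynomial-time algorithm above it. Cheng, Wang and Ying [13] give near-quadratic algorithms based on tree tests. Ding, Du and Li [14] give low-degree evidence of hardness below it.

Ganassali, Massoulié and Semerjian [15] diagonalize the likelihood ratio of correlated Galton–Watson trees. Maier and Massoulié [16] extend this to unequal sampling rates, and their product rule suggests our one-layer constant. Our Lemma A.3 is a version of this diagonalization with two node types. We also use the dangling-tree idea of [17] and a birthday-type coupling as in [18].

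Those results do not settle our question. We observe representations of one graph, whose double cover must be matched to itself, and the secret is a single edge. Moreover, exposed and hidden nodes are seen at different rates. The general threshold consequently weights trees by their degrees (Remark 6.3).

## 3 Preliminaries

**Setup and notations.** Fix $L\ge1$ and $s,\alpha\in(0,1]$. All constants may depend on these three parameters, and $n$ is large. Let $G\sim G(n,p)$ have node set $V$ and adjacency matrix $A$, with $p=k/n$. Throughout we assume
$$k\ge C_0\log n,\qquad k^{\log^* n}=n^{o(1)},$$
where $C_0$ is a large constant and $\log^*$ is the iterated logarithm. This covers all degrees from $C_0\log n$ to $\exp((\log n)^{0.99})$.

For each ordered pair $(a,b)$ and each $l\in[L]$, let $\xi^l_{ab}\sim\mathrm{Ber}(s)$ independently. Node $a$ uses its neighbor $b$ in layer $l$ if $\xi^l_{ab}=1$. Thus $s=1$ means no sampling. Let $P_l$ be the matrix $(A_{ab}\xi^l_{ab})$ with each nonzero row normalized to sum to one. The *loop-free encoder* is
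$$H=MXW,\qquad M=P_1P_2\cdots P_L,$$
with layers numbered from the output. The matrix $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries and is independent of $(G,\xi)$. The matrix $W\in\mathbb R^{d\times d}$ is fixed and nonzero. The representations $h_v$, the rows of $H$, are computed once and stored.

Write $\Sigma=MM^\top$ and $\mathrm{sr}(W)=\|W\|_F^2/\|W\|_{\mathrm{op}}^2$. For a well-conditioned $W$, this stable rank is of order $d$. An edge $ab$ is *used* if at least one of the $2L$ variables $\xi^l_{ab},\xi^l_{ba}$ equals one. Unused edges have no effect on $H$.

**Threat model.** The adversary may read $h_v$ for $v$ in a fixed set $S$ of $\alpha n$ *victims*; we ignore rounding. It knows $n,k,L,s$ and $S$. Our attacks use neither $X$ nor $W$.

To measure the cost of attacking one pair, we also count queries. A *query* at $x\in S$ returns $h_x$ and the names of all victims $y$ with $\Sigma_{xy}\ne0$. This models an ideal similarity search, which reports every stored representation correlated with $h_x$, however weakly. Queries may be adaptive.

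**The tree series.** Put $s_l=1-(1-s)^l$, with $s_0=0$, and
$$m_j=\alpha s_L^{\,j}+(1-\alpha)s_{L-1}^{\,j}.$$
For a finite unlabeled rooted tree $T$, let $c(a)$ be the number of children of vertex $a$. Define
$$\omega(T)=\prod_{a\in T}m_{1+c(a)},\qquad Z=Z(L,s,\alpha)=\sum_T\omega(T).$$
Otter [11] proved that the number of such trees with $t$ vertices is $\Theta(\rho_*^{-t}t^{-3/2})$, where $\rho_*=0.3383\ldots$.

## 4 SERA against loop-free encoders

**Theorem 4.1.** *Let $u,v$ be distinct victims, and let* sim *be the cosine or correlation similarity. The laws of $\mathrm{sim}(h_u,h_v)$ given $A_{uv}=1$ and given $A_{uv}=0$ have total variation distance $o(1)$, uniformly in $d$ and $W$.*

To describe what is still leaked, give each node $a$ two copies, a *row* $a^+$ and a *column* $a^-$. We call them *twins*. For each ordered pair $(a,b)$ of adjacent nodes, give the pair $a^+b^-$ the labels
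$$\{l\text{ odd}:\xi^l_{ab}=1\}\ \cup\ \{l\text{ even}:\xi^l_{ba}=1\},$$
and erase label $1$ if $a\notin S$. The *visible graph* $B$ consists of the pairs that retain a label. Given $G$, these pairs are present independently, with probability $s_L$ if $a\in S$ and $s_{L-1}$ otherwise.

For $u\in S$, row $u$ of $M$ is the endpoint distribution of a walk from $u^+$ whose $l$-th step follows a uniformly chosen edge with label $l$. The walk is killed if there is no such edge. Hence the law of the exposed representations depends only on $B$, its labels and the names of the victim rows. It does not otherwise depend on which vertices are twins. Conversely, $B$ can be recovered.

**Theorem 4.2.** *Suppose $\mathrm{sr}(W)\ge C_1k^2\log n$ for a large constant $C_1$. With probability $1-o(1)$, the adversary can compute $B$, up to renaming the columns and the non-victim rows, in $n^{2+o(1)}d$ operations. It can also list the neighbors of any victim row, or of any vertex already found, with $k^{O(1)}$ queries.*

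When $L\ge2$, the recovered graph includes rows of nodes whose representations were never exposed.

## 5 Exact reconstruction above the threshold

An edge $uv$ between victims is used exactly when $u^+v^-$ or $v^+u^-$ lies in $B$. It remains to find the twins.

**Theorem 5.1.** *Suppose $Z=\infty$ and $\mathrm{sr}(W)\ge C_1k^2\log n$. There is a randomized attack with the following properties, with probability $1-o(1)$.*

1. *It outputs exactly the used edges within $S$, in $n^{2+o(1)}d$ operations.*
2. *Its decision on any given pair needs only $k^{O(\log^*k)}=n^{o(1)}$ queries.*
3. *If $s=1$ and $L\ge2$, it outputs all of $G$, up to renaming the non-victims.*

The attack compares the trees of $B$ around a row and a column. Divergence of $Z$ supplies a weak test of constant depth. Each further level improves its false acceptance rate from $\epsilon$ to $e^{-c/\epsilon}$, so $\log^*k+O(1)$ levels suffice.

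**Remark 5.2 (Auditing).** For $k\asymp\log n$ and well-conditioned weights, a dimension of order $\log^3n$ is enough at every fixed depth. An encoder can thus show no leakage under SERA while disclosing every edge to an efficient adversary with the same information.

## 6 Defense below the threshold

**Theorem 6.1.** *Suppose $Z<\infty$. For all $d$ and $W$, all distinct victims $u,v$, and every attack making at most $q$ queries,*
$$\mathbb P(\widehat A_{uv}=1\mid A_{uv}=0)+\mathbb P(\widehat A_{uv}=0\mid A_{uv}=1)\ \ge\ 1-C\Big(\frac1{\sqrt k}+\frac{q^2k^{4L+1}}{n}\Big).$$
*The attack may know $W$ and use unlimited computation.*

This bounds the same error sum as the guarantee for noisy aggregation in [1]. Theorems 5.1 and 6.1 together cover every $(L,s,\alpha)$, including the boundary.

**Corollary 6.2.** *We have $Z<\infty$ if $m_1s_L\le\rho_*$, and $Z=\infty$ if $m_2>\rho_*$. In particular:*

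1. *For $L=1$, $Z<\infty$ if and only if $\alpha s^2\le\rho_*$.*
2. *For $\alpha=1$, $Z<\infty$ if and only if $1-(1-s)^L\le\sqrt{\rho_*}$.*
3. *For $s=1$ and $L\ge2$, $Z=\infty$ for every $\alpha>0$.*

With all nodes exposed, the critical sampling rates for $L=1,2,3$ are about $0.582$, $0.353$ and $0.252$. Since $Z$ is nondecreasing in $L$, depth works against this defense.

**Remark 6.3 (Mixed case).** If $L\ge2$ and $s,\alpha<1$, then $Z$ diverges on a neighborhood of the surface $m_2=\rho_*$. The difference in visibility between exposed and hidden nodes helps the adversary beyond what $m_2$ measures.

Some restriction on the adversary is necessary in Theorem 6.1.

**Proposition 6.4.** *For all $L,s,\alpha$, if $\mathrm{sr}(W)\ge C_1k^2\log n$, an adversary who reads all of $S$ can recover exactly the used edges within $S$ by exhaustive search, with probability $1-o(1)$.*

## 7 Discussion and conclusion

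Removing self-loops turns edge reconstruction into the problem of matching a graph to itself. The number of queries needed to attack one edge jumps from $n^{o(1)}$ to at least $n^{1/2-o(1)}$ where $Z$ becomes finite.

The protection has limits. It does not hide which victims share a neighbor. It assumes that the sample is drawn once and that no other layer is released. It is also a query bound: we do not prove that polynomial-time attacks reading all of $S$ fail when $Z<\infty$. Our results are asymptotic and concern linear encoders on Erdős–Rényi graphs, and we have not evaluated the attack experimentally.

## Appendix A: Proofs of theorems

Call an edge *full* if all its $2L$ sampling variables equal one, and put $c_0=\alpha s^{2L}/2$. Let $\mathcal G$ be the following event.

- (G1) All degrees are at most $2k$.
- (G2) Every node has at least $c_0k$ full edges to victims.
- (G3) Every ball of radius $4\log^*n$ in $G$ induces at most one cycle.

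Chernoff's bound gives (G1) and (G2) with probability $1-o(1)$. If (G3) fails, $G$ contains a connected subgraph with $j\le16\log^*n+1$ nodes and $j+1$ edges. The expected number of these is at most $\sum_j\binom nj j^{j+2}p^{j+1}=k^{O(\log^*n)}/n$. Thus $\mathbb P(\mathcal G)=1-o(1)$.

Each component of the double cover of a unicyclic graph is unicyclic. Hence, on $\mathcal G$, connected subgraphs of $B$ of bounded diameter also have at most one cycle.

### A.1 Proof of Theorem 4.1

Delete the pair $uv$. By a first moment count of short paths and cycles, the balls of radius $2L$ around $u$ and $v$ are disjoint trees with probability $1-k^{O(1)}/n$. Whether or not $uv$ is then added, no walk of length $2L$ joins $u$ to $v$, so $\Sigma_{uv}=0$.

Under either hypothesis (G2) holds with probability $1-o(1)$, and it gives $\Sigma_{uu},\Sigma_{vv}>0$. Given such $(G,\xi)$, the vectors $h_u/\sqrt{\Sigma_{uu}}$ and $h_v/\sqrt{\Sigma_{vv}}$ are independent $N(0,W^\top W)$. Both similarities are invariant under positive scaling. ∎

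### A.2 Proof of Theorem 4.2

Fix $(G,\xi)\in\mathcal G$.

**Lemma A.1.** *For $t\le L+1$, two vertices on the same side of $B$ are joined by $O(k^t)$ walks of length $2t$. If they are distinct and have no common neighbor, the number is $O(k^{t-2})$.*

*Proof.* Erasing backtracks leaves a non-backtracking walk of some length $2j$, with $j\ge2$ in the second case. By (G3) there are $O(1)$ choices for it. Each choice fixes the endpoint in the universal cover. The original walk makes $t-j$ steps away from this endpoint, and its other steps are forced. This gives at most $4^t(2k)^{t-j}$ walks. ∎

**Lemma A.2.** *Consider a family of sets whose point–set incidence graph is a subgraph of $B$. Let $\Gamma$ be a graph on the points such that*

*(a) every edge of $\Gamma$ lies within a set, and*

*(b) every set has four members that are each adjacent to all its other members.*

*For a 4-clique $Q$ of $\Gamma$, let $\overline Q$ consist of $Q$ and the points adjacent to all of $Q$. Then the sets are exactly the inclusion-maximal $\overline Q$.*

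*Proof.* Three points lie in at most one set, since $K_{2,3}$ has two independent cycles.

Next, four points that pairwise share sets lie in a single set. Otherwise their six pairs are covered by sets containing $t_i\in\{2,3\}$ of them, which forces $\sum_i(t_i-1)\ge5$. The incidence graph of these points and sets then has $\sum_i(t_i-1)-3\ge2$ independent cycles.

So $Q$ lies in a unique set. A point adjacent to all of $Q$ forms a 4-clique with three points of $Q$, and hence lies in that same set. Thus every $\overline Q$ is contained in a set. By (b), every set is some $\overline Q$. Distinct sets share at most two points, so none contains another. ∎

**Empirical cosines.** For fixed unit row vectors $z,z'$, we can write $\langle zXW,z'XW\rangle=\sum_i\sigma_i(W)^2g_ig_i'$. Here the $(g_i,g_i')$ are independent pairs of standard Gaussians with correlation $\langle z,z'\rangle$. Bernstein's inequality gives, for $\delta\le1$,
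$$\mathbb P\Big(\big|\langle zXW,z'XW\rangle/\|W\|_F^2-\langle z,z'\rangle\big|>\delta\Big)\le2e^{-c\delta^2\mathrm{sr}(W)}.$$
We apply this to the $O(n^2)$ pairs of vectors used below, which depend only on $(G,\xi)$. By taking $C_1$ large, all empirical cosines are within any prescribed constant multiple of $1/k$ of their population values, with probability $1-o(1)$.

**First round.** For victims $u,v$, the entry $\Sigma_{uv}$ is a sum over walks of length $2L$ from $u^+$ to $v^+$ whose $i$-th edge has label $\min(i,2L+1-i)$. By (G1) and (G2), each has weight $\Theta(k^{-2L})$.

A *round trip* is a step along a full edge to a copy of a victim, followed by the step back. At least $c_0k$ round trips are available at each vertex. They meet every label requirement, except label $1$ at a non-victim row.

Taking $L$ round trips and using Lemma A.1 gives $\Sigma_{uu}=\Theta(k^{-L})$. If $u^+\ne v^+$ have no common neighbor, then $\Sigma_{uv}=O(k^{-L-2})$.

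Let $N_w=\{u\in S:u^+w^-\in B\}$. Suppose that $u,v\in N_w$ are distinct and $uw$ is full. Choose a label $l$ of $v^+w^-$, and let $j$ be the even member of $\{l,2L+1-l\}$. Step from $u^+$ to $w^-$, make round trips, move to $v^+$ at step $j$, and finish with round trips. There are $L-1$ round trips in all, so $\Sigma_{uv}=\Omega(k^{-L-1})$.

The population cosines in these two cases are $O(k^{-2})$ and $\Omega(1/k)$. SERA with threshold $c_1/k$, for a small constant $c_1$, therefore outputs a graph satisfying Lemma A.2 for the sets $N_w$. We recover all columns and all edges at victim rows. If $L=1$, this is all of $B$.

**Second round.** Let $L\ge2$. Form $\bar h_w=\sum_{u\in N_w}h_u$, and put $\bar\Sigma_{ww'}=\sum_{u\in N_w,\,v\in N_{w'}}\Sigma_{uv}$. Each walk in this sum extends to a walk of length $2L+2$ from $w^-$ to $w'^-$. Lemma A.1 and the terms $u=v$ give $\bar\Sigma_{ww}=\Theta(k^{1-L})$. For distinct columns without a common neighbor, Lemma A.1 gives $\bar\Sigma_{ww'}=O(k^{-1-L})$.

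Suppose that $a^+$ is adjacent to both columns and $aw$ is full. We claim that $\bar\Sigma_{ww'}=\Omega(k^{-L})$. If $a\in S$, the term $\Sigma_{aa}$ suffices. Otherwise choose a label $l\ge2$ of $a^+w'^-$. Let $j$ be the odd member of $\{l,2L+1-l\}$, so $3\le j\le2L-1$. Consider the following walks.

- Start at a victim row joined to $w^-$ by a full edge, and step to $w^-$ and then to $a^+$.
- Make round trips, move to $w'^-$ at step $j$, and make further round trips.
- At step $2L$, follow a full edge to a victim row.

Label $1$ is needed only at the first and last steps. There are $L-2$ round trips and two free endpoints, hence at least $(c_0k)^L$ walks. This proves the claim.

SERA on the $\bar h_w$ therefore satisfies Lemma A.2 for the neighborhoods of all rows. Those of the victims are already known, and the remaining ones belong to the non-victims.

**Cost.** Both SERA graphs have degrees $O(k^2)$, so the total cost is $O(n^2d)+nk^{O(1)}$. For the query bound, neighbors in the first graph have $\Sigma_{uv}\ne0$. Neighbors in the second have $\Sigma_{uv}\ne0$ for some $(u,v)\in N_w\times N_{w'}$. Each query returns $k^{O(1)}$ names, and the sets containing a point are determined by its ball of radius two in $\Gamma$. Applying this to the first round and then the second gives $k^{O(1)}$ queries per vertex. ∎

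### A.3 The tree model

Take a Galton–Watson tree with $\mathrm{Poi}(k)$ offspring. Each vertex independently has type $\tau=1$ (victim) or $\tau=0$, with probabilities $\pi_1=\alpha$ and $\pi_0=1-\alpha$. Put $\theta_1=s_L$ and $\theta_0=s_{L-1}$, and construct the visible graph as before.

Define unlabeled row and column trees recursively. The tree $\mathsf R_0(a)$ records the type of $a$, and $\mathsf C_0(a)$ is a point. Then:

- $\mathsf R_{r+1}(a)$ records the type of $a$ and the multiset of $\mathsf C_r(b)$ over children $b$ with $a^+b^-$ visible.
- $\mathsf C_{r+1}(a)$ is the multiset of $\mathsf R_r(b)$ over children $b$ with $b^+a^-$ visible.

Let $\gamma_{r,\tau}$ be the law of $(\mathsf R_r,\mathsf C_r)$ for a root of type $\tau$. Write $\mu_{r,\tau}$ and $\nu_r$ for its marginals; the second does not depend on $\tau$. Set
$$\gamma_r=\sum_\tau\pi_\tau\theta_\tau\gamma_{r,\tau},\qquad \mu_r=\sum_\tau\pi_\tau\theta_\tau\mu_{r,\tau}.$$
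Both measures have mass $m_1$. Types with $\pi_\tau\theta_\tau=0$ never occur as visible rows, and we omit them as root types.

At a root of type $\tau$, the children form three independent Poisson processes. *Shared* children contribute to both trees and have intensity $k\theta_\tau\gamma_r$. Those contributing only to the row tree have intensity $k\theta_\tau(1-m_1)\nu_r$. Those contributing only to the column tree have intensity $k(1-\theta_\tau)\mu_r$.

We recall some standard facts [19, Chapters 3 and 18]. For a Poisson process $\eta$ with finite intensity $\lambda$, put $\mathcal E(f)=e^{-\int f\,d\lambda}\prod_{x\in\eta}(1+f(x))$. These variables span a dense subspace of $L^2$, and
$$\mathbb E\prod_{i=1}^t\mathcal E(f_i)=\exp\sum_{J\subseteq[t],\,|J|\ge2}\int\prod_{i\in J}f_i\,d\lambda.\tag{1}$$
For an orthonormal system $(e_i)$ in $L^2(\lambda)$, define $e_{\mathbf j}$ for finitely supported multi-indices $\mathbf j$ by
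$$\mathcal E\Big(\sum_i z_ie_i\Big)=\sum_{\mathbf j}\frac{z^{\mathbf j}e_{\mathbf j}}{\sqrt{\mathbf j!}}.$$
By (1), the $e_{\mathbf j}$ are orthonormal and $\langle\mathcal E(f),e_{\mathbf j}\rangle=\prod_i\langle f,e_i\rangle^{j_i}/\sqrt{j_i!}$.

Now let $\eta,\eta'$ consist of the two coordinates of a Poisson process of pairs with intensity $\gamma$, together with independent Poisson points. Suppose that
$$\int f\otimes g\,d\gamma=\sum_i\rho_i\langle f,e_i\rangle\langle g,e_i'\rangle,\qquad 0\le\rho_i\le1,$$
where the inner products and orthonormal systems refer to the intensities of $\eta$ and $\eta'$. Then for all square-integrable $F,F'$,
$$\mathbb E[F(\eta)F'(\eta')]=\sum_{\mathbf j}\rho^{\mathbf j}\langle F,e_{\mathbf j}\rangle\langle F',e'_{\mathbf j}\rangle.\tag{2}$$
Indeed, both sides are bounded bilinear forms, and both equal $\exp\int f\otimes g\,d\gamma$ at $(\mathcal E(f),\mathcal E(g))$.

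**Lemma A.3.** *There are orthonormal systems $(\phi_T)$ in $L^2(\mu_r)$ and $(\psi_T)$ in $L^2(\nu_r)$, indexed by the rooted trees of depth at most $r$, such that*
$$\int f\otimes g\,d\gamma_r=\sum_T\sqrt{\omega(T)}\,\langle f,\phi_T\rangle\langle g,\psi_T\rangle.$$
*For fixed $r$ and $T$, each moment of $\phi_T$ and $\psi_T$ is bounded uniformly in $k$. Both functions can be evaluated in linear time.*

*Proof.* For $r=0$, take $\phi=m_1^{-1/2}$ and $\psi=1$.

For the inductive step, fix the root type $\tau$. The children of the row and column trees have intensities $k\theta_\tau\nu_r$ and $k\mu_r$. So (2) applies with
$$e_T=\frac{\psi_T}{\sqrt{k\theta_\tau}},\qquad e'_T=\frac{\phi_T}{\sqrt k},\qquad\rho_T=\sqrt{\theta_\tau\omega(T)}.$$
A multi-index $\mathbf j$ describes a tree $T'$ whose root has $j=|\mathbf j|$ children, and $\rho^{\mathbf j}=\sqrt{\theta_\tau^j\,\omega(T')/m_{j+1}}$. Define
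$$\psi_{T'}=e'_{\mathbf j},\qquad \phi_{T'}=\sqrt{\theta_\tau^j/m_{j+1}}\;e_{\mathbf j}\quad\text{on row trees of type }\tau.$$
The first function does not depend on $\tau$. The functions $\phi_{T'}$ are orthonormal because $\sum_\tau\pi_\tau\theta_\tau^{j+1}=m_{j+1}$. Multiplying (2) by $\pi_\tau\theta_\tau$ and summing over $\tau$ gives the expansion.

By (1), each moment of $e_{\mathbf j}$ is a fixed polynomial in integrals $\int e_{T_1}\cdots e_{T_t}\,d\lambda$ with $t\ge2$. By induction these are $O(k^{1-t/2})$. The same holds for $e'_{\mathbf j}$.

Finally, evaluating the Taylor coefficient $e_{\mathbf j}$ requires only the values of boundedly many $e_T$ at the children, and their integrals. The integrals are known: the function indexed by the one-vertex tree is constant, and the others are orthogonal to it. ∎

### A.4 Proof of Theorem 5.1

Let $\mathbb P_r=\gamma_r/m_1$ and $\mathbb Q_r=(\mu_r/m_1)\otimes\nu_r$. An *$\epsilon$-score at depth $r$* is a possibly randomized function $F(\mathsf R,\mathsf C)$ such that
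$$\mathbb E_{\mathbb P_r}F\ge\tfrac12,\qquad\mathbb E_{\mathbb Q_r}F^2\le\epsilon,\qquad\mathbb E_{\mathbb P_r}F^2\le k\epsilon.$$

**Lemma A.4.** *There is a constant $c>0$ such that every $\epsilon$-score at depth $r$, with $\epsilon\le c$, yields a test at depth $r+1$ with the following guarantees for each $\tau$. It accepts with probability at least $1/2$ under $\gamma_{r+1,\tau}$, and at most $e^{-c/\epsilon}$ under $\mu_{r+1,\tau}\otimes\nu_{r+1}$.*

*Proof.* Give all children of the two input trees the sign $+1$. Add independent simulated children with sign $-1$, using intensity $k\theta_\tau\nu_r$ for the row tree and $k\mu_r$ for the column tree. Call the resulting signed children $(x_i,\sigma_i)$ and $(y_j,\sigma'_j)$, respectively. Using fresh randomness for each evaluation of $F$, set
$$g_i=\sum_j\sigma'_jF(y_j,x_i),\qquad U=\sum_i\sigma_ig_i,\qquad D=\sum_ig_i^2.$$
Put $\kappa=k\theta_\tau m_1=\Theta(k)$. Accept if $U\ge\kappa/4$ and $D\le40k^2\epsilon$.

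For independent inputs, the $\sigma_i$ are independent uniform signs given all the $g_i$. Hoeffding's inequality bounds the acceptance probability by $\exp(-\kappa^2/(1280k^2\epsilon))$.

For correlated inputs, regard all real and simulated children as one Poisson process, with each shared child counted as a single point. Write $U=U_1+U_2$, where $U_1$ contains the terms whose two arguments come from the same point. Then $\mathbb EU_1\ge\kappa/2$ and $\operatorname{Var}U_1=\kappa\,\mathbb E_{\mathbb P_r}F^2\le k^2\epsilon$.

The positive and negative intensities agree on each side. So when moments of $U_2$ are expanded by the Mecke formula [19, Chapter 4], every term in which some point occurs just once integrates to zero. Hence $\mathbb EU_2=0$. In $\mathbb EU_2^2$, an ordered pair of points contributes only when paired with itself or its reversal. Each side has total intensity at most $2k$, so Cauchy–Schwarz gives $\mathbb EU_2^2\le8k^2\epsilon$. Splitting each $g_i$ in the same way gives $\mathbb ED\le2k^2\epsilon+8k^2\epsilon$.

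Markov's inequality gives $\mathbb P(D>40k^2\epsilon)\le1/4$. Chebyshev's inequality gives $\mathbb P(U<\kappa/4)\le288k^2\epsilon/\kappa^2$, which is at most $1/4$ when $c$ is small. ∎

**The tree test.** Since $Z=\infty$, there is a finite family $\mathcal T$ of trees for which $Z_0=\sum_{T\in\mathcal T}\omega(T)$ exceeds any prescribed constant. At the largest depth occurring in $\mathcal T$, put
$$F=\frac{m_1}{Z_0}\sum_{T\in\mathcal T}\sqrt{\omega(T)}\,\phi_T\otimes\psi_T.$$
Lemma A.3 gives $\mathbb E_{\mathbb P}F=1$, $\mathbb E_{\mathbb Q}F^2=m_1/Z_0$ and $\mathbb E_{\mathbb P}F^2=O(1)$. Thus $F$ is a $1/Z_0$-score for large $k$.

The acceptance indicator in Lemma A.4 is itself a score, with parameter $\max(e^{-c/\epsilon},1/k)$. If $Z_0$ is large, the quantity $c/(2\epsilon)$ is at least exponentiated at each iteration until $\epsilon=1/k$. One more application gives a test at depth $r\le\log^*k+O(1)$, with power at least $1/2$ and false acceptance probability at most $e^{-ck}$. Its expected running time on trees with degrees at most $2k$ is $k^{O(r)}$.

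**Lemma A.5.** *Delete at most two given nodes from $G$, and fix at most $2k$ other nodes. Consider the event that their radius-$r$ balls are disjoint trees with degrees at most $2k$, and have a prescribed property of shapes, types and labels. Its probability is at most twice the probability of that property for independent Galton–Watson trees with the same root types.*

*Proof.* Explore the balls in breadth-first order. At most $N=(2k)^{r+2}=n^{o(1)}$ nodes are reached. The number of new children of type $\tau$ at a node is $\mathrm{Bin}(n',p)$, with $\pi_\tau n-N-2\le n'\le\pi_\tau n$. It equals $t\le2k$ with probability at most
$$\frac{(\pi_\tau k)^t}{t!}e^{-p(n'-t)}\le e^{O(Np)}\,\mathbb P(\mathrm{Poi}(\pi_\tau k)=t).$$
The product of the extra factors is $e^{O(N^2p)}\le2$. Labels have the same conditional law in both models. Sum over the possible explorations. ∎

**The attack.** Recover $B$ by Theorem 4.2. To compare $u^+$ with $w^-$, consider each neighbor $a^+$ of $w^-$ and each neighbor $b^-$ of $u^+$. Form the depth-$r$ trees of non-backtracking walks from $a^+$ and $b^-$, excluding a first step to $w^-$ and $u^+$, respectively. Run the tree test on them with fresh randomness. Declare $u^+$ and $w^-$ twins if five pairs $(a,b)$ are accepted, with distinct $a$'s and distinct $b$'s.

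To analyze this rule, let $\mathcal N$ be the subgraph of $G$ induced by the nodes within distance $r+1$ of $\{u,w\}$. Call an edge at $u$ or $w$ *clean* if it is the only edge from $\{u,w\}$ to some component of $\mathcal N-\{u,w\}$, and that component is a tree.

Each component of $\mathcal N$ lies in a ball of radius $3r+4\le4\log^*n$. On $\mathcal G$, merging $u$ with $w$ therefore gives a connected multigraph with at most two independent cycles. A component attached by $t$ unclean edges accounts for at least $t/2$ of these cycles, and an edge $uw$ accounts for one. So at most four edge-ends at $\{u,w\}$ are unclean.

**No false twins.** Suppose that $u\ne w$ are declared twins on $\mathcal G$. One of the five accepted pairs has both $wa$ and $ub$ clean. Its inputs are $\mathsf R_r(a)$ and $\mathsf C_r(b)$, taken from disjoint tree balls in $G-\{u,w\}$. By Lemma A.5 and a union bound over $(u,w,a,b)$, this happens with probability at most $2n^4e^{-ck}=o(1)$.

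**No missed twins.** Let $u$ be a victim, or any node if $L\ge2$. Condition on its edges and their sampling variables, and choose $j=\lceil c_0k\rceil$ victims $a_i$ joined to $u$ by full edges. The comparison of $u^+$ with $u^-$ tests each pair $(a_i,a_i)$.

If the comparison fails on $\mathcal G$, at least $j-8$ of these pairs are clean and rejected. Their inputs are $(\mathsf R_r(a_i),\mathsf C_r(a_i))$, taken from disjoint tree balls in $G-u$. By Lemma A.5, this has probability at most $2\binom j8 2^{8-j}\le n^{-2}$. A union bound over $u$ shows that all twins are found.

Output $uv$ when $u^+v^-$ or $v^+u^-$ lies in $B$. The $O(n^2)$ comparisons take expected time $n^2k^{O(r)}$, which proves (1) by Markov's inequality. To decide one pair, compare $u^+$ with the at most $2k$ columns adjacent to $v^+$, and conversely. This explores $k^{O(r)}$ vertices of $B$, so Theorem 4.2 gives (2). If $s=1$ and $L\ge2$, then $B$ is the whole double cover and every row is paired, which gives (3). ∎

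### A.5 Proof of Theorem 6.1

We may assume $q\ge1$. Note that $m_1<1$, since otherwise every $\omega(T)$ equals one.

**Step 1: replacing the graph by a forest.** In an ideal model, each $x\in S$ is the root of an independent Galton–Watson tree. Every other vertex receives an independent uniform name in $V$, which determines its type. Features and sampling variables are independent as before. The roots $u$ and $v$ are joined exactly when $A_{uv}=1$.

The names $u,v$ refer to their roots. Any other name refers permanently to the first vertex for which it is returned, or to its own root if it is queried before being returned.

In both models, a query can be answered by *opening* every vertex within distance $2L-1$, that is, revealing its edges and their sampling variables. Call a vertex *touched* if it is $u$ or $v$, has been queried, or is adjacent to an opened vertex. While degrees stay at most $2k$, at most $N=O(qk^{2L})$ vertices are touched.

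When a vertex is opened, each untouched name becomes its neighbor $\mathrm{Ber}(p)$ times in the graph and $\mathrm{Poi}(p)$ times in the forest. Except with probability $np^2+2Np$, we can couple these to agree, with no touched name appearing as a new neighbor in either model.

The answers can also differ if the adversary queries the name of a touched non-root vertex whose name has not been returned. In the forest, these victim names are uniform on $S$, given the shapes, the types and the transcript. Each query hits one with probability at most $N/(\alpha n)$.

Finally, some degree in $G$ exceeds $2k$ with probability at most $ne^{-k/4}=O(k^{-1/2})$. Under either hypothesis, the two transcripts thus have total variation distance
$$O\big(k^{-1/2}+q^2k^{4L+1}/n\big).\tag{3}$$

**Step 2: reducing to two row trees.** In the forest, the answers concerning the trees of $u$ and $v$ are determined by the visible components of $u^+$ and $v^+$ and three kinds of data on them. These are the edge labels, the names of victim rows, and the features on the side where walks of length $L$ end.

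By parity, the two components are distinct under both hypotheses. Given their shapes and row types, these data have the same law under both hypotheses. Indeed, distinct edges use distinct sampling variables, and each name or feature is attached to only one copy of a vertex.

It therefore suffices to compare the laws of the two row trees to depth $r+1$, where $r=2Lq$. Without the edge, they are independent trees $\mathsf R_{r+1}(u)$ and $\mathsf R_{r+1}(v)$. Adding the edge gives the first an extra child $\mathsf C_r(v)$ if $u^+v^-$ is visible. It gives the second an extra child $\mathsf C_r(u)$ if $v^+u^-$ is visible. Condition on these two visibility indicators.

**Step 3: hiding the extra children.** At each root, consider the children that contribute only to its row tree. Place each in a *reserve* with probability $1/2$. The remaining children of the row tree form its *core*. The reserve is a Poisson process of intensity $\kappa'\nu_r$, where $\kappa'=ks_L(1-m_1)/2$. It is independent of the core and the column tree jointly.

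The core has intensity $\frac12ks_L(1+m_1)\nu_r$. By Lemma A.3, formula (2) applies to the core and $\mathsf C_{r+1}$ with
$$\rho_T^2=\frac{2s_L\,\omega(T)}{1+m_1}\le\frac{2m_1}{1+m_1}<1,$$
where we used $\omega(T)\le m_1$. Their joint law therefore has a density with respect to the product of its marginals. The second moment of this density is
$$\sum_{\mathbf j}\rho^{2\mathbf j}=\prod_T(1-\rho_T^2)^{-1}\le\exp\Big(\frac{2Z}{1-m_1}\Big)=:\chi.$$
This bound does not depend on $r$ or $k$. Let $g_u$ be the conditional density of $\mathsf C_r(u)$ given the core of $u$, relative to $\nu_r$. Since $\mathsf C_r$ is a function of $\mathsf C_{r+1}$, Jensen's inequality gives $\mathbb E\|g_u\|_2^2\le\chi$. The same holds for $v$.

Add an independent point of density $g$ to a Poisson process $\eta$ of intensity $\kappa'\nu_r$. By the Mecke formula, the likelihood ratio is $\sum_{x\in\eta}g(x)/\kappa'$, which has variance $\|g\|_2^2/\kappa'$. The total variation distance is thus at most $\|g\|_2/(2\sqrt{\kappa'})$.

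Given both cores, the two reserves and the two column trees are independent. Adding either or both extra children to the opposite reserves therefore changes the joint law by at most
$$\frac{\mathbb E\|g_u\|_2+\mathbb E\|g_v\|_2}{2\sqrt{\kappa'}}\le\sqrt{\chi/\kappa'}=O(k^{-1/2}).$$
Together with (3), this bounds the total variation distance between the real transcripts under the two hypotheses. The error sum of any test is at least one minus that distance. ∎

### A.6 Proofs of Corollary 6.2 and Remark 6.3

Let $T$ have $t$ vertices, so that $\sum_ac(a)=t-1$. We have $m_j\le m_1s_L^{j-1}$. The function $x\mapsto\log m_x$ is convex and nonincreasing for real $x\ge1$. Hence
$$m_2^t\le m_{2-1/t}^{\,t}\le\omega(T)\le m_1^ts_L^{t-1}.$$
Otter's estimate gives both implications, including convergence at $m_1s_L=\rho_*$. If $L=1$ or $\alpha=1$, then $m_2=m_1s_L$. If $s=1$ and $L\ge2$, then $m_2=1$. This proves the corollary.

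In the mixed case, $\log m_x$ is strictly convex. At $x=1$ it exceeds its tangent at $x=2$ by some $\delta>0$, which depends continuously on $(s,\alpha)$. Summing the tangent bound over the vertices gives $\omega(T)\ge m_2^te^{\delta\ell}$ when $T$ has $\ell$ leaves.

A depth-first traversal encodes such a tree by two compositions of $t-1$ into $\ell$ parts. So, for a small absolute constant $\varepsilon_0$, at most $2^t$ trees have $\ell\le\varepsilon_0t$. Since $1/\rho_*>2$, these are a vanishing fraction of all trees. Thus $Z=\infty$ whenever $m_2>\rho_*e^{-\varepsilon_0\delta}$. ∎

### A.7 Proof of Proposition 6.4

Recover $B$. For an injection $f$ from $S$ to the columns, count the pairs $\{u,v\}\subseteq S$ for which both $u^+f(v)^-$ and $v^+f(u)^-$ lie in $B$. We show that the true assignment $f=\mathrm{id}$ is the unique maximizer.

Suppose that $f$ moves a set $J$ of $j\ge1$ victims. Pairs disjoint from $J$ contribute equally to both counts. By (G2), pairs meeting $J$ contribute at least $jc_0k/2$ to the true count. If $f$ does at least as well, then for at least this many pairs meeting $J$, both $\{u,f(v)\}$ and $\{v,f(u)\}$ are edges of $G$.

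These two edges are distinct, and any edge serves at most two pairs. We can therefore select $t=\lceil jc_0k/6\rceil$ pairs whose $2t$ edges are all distinct. For a fixed $f$, such pairs exist with probability at most
$$\binom{jn}{t}p^{2t}\le\Big(\frac{6ek}{c_0n}\Big)^t\le n^{-t/2}.$$
At most $n^{2j}$ injections move $j$ victims. Since $k\to\infty$, the union bound over all $f\ne\mathrm{id}$ is $o(1)$. The maximizer thus identifies the twins of all victims, and hence the used edges within $S$. ∎
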